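# Score Design for Discrete Metrics: Tight Worst-Case Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Kabra, Karzand, Lechner, Srebro and Wang determine how many linear scores are needed to ensure that better scores imply better performance metrics. Their lower bounds assume that the set of metric values has non-empty relative interior, and they leave discrete metrics open. We consider metrics with values in $\{0,\dots,q-1\}$ whose value set has affine dimension at most $r$, where $r\ge3$. With no bound on the number of metrics, the worst-case number of scores is $(r/q)^{(1+o(1))q}$ as $r/q\to\infty$, and $(q/r)^{(1+o(1))(r-2)/2}$ as $q/r\to\infty$. Discarding redundant metrics achieves the upper bounds. The lower bounds hold for all monotone scores, including nonlinear ones. They also hold for all linear scores that satisfy the additional pareto-optimality objective.

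## 1 Introduction

Many performance metrics are discrete. A hospital passes or fails an inspection, receives one to five stars, or reports a rate as a whole percentage. An agency that collects many such metrics would like to publish a short list of scores. If hospitals respond to the scores, then a hospital that does at least as well on every score should not do worse on any metric.

Kabra et al. [10] formalize this task. When the set $\mathcal F$ of attainable metric vectors has non-empty relative interior, they show that the minimal number of linear scores is a rank of a polyhedral cone determined by the affine hull of $\mathcal F$. Their designs remain valid for discrete $\mathcal F$, but they show by example that far fewer scores can then suffice. Discrete metrics are the first open direction in their conclusion.

We determine how far their bounds can be improved for discrete metrics in the worst case. For pass/fail metrics of affine dimension $r$, their monotone designs can use exponentially many scores. We show that about $r^2/2$ of the original metrics always suffice, and that sometimes $r^{2-o(1)}$ scores are necessary even if arbitrary monotone functions are allowed. For five-star metrics the exponent is five. When there are many more levels than dimensions, a different law takes over.

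### 1.1 Designing scores from discrete metrics

An **$(r,q)$-set** is a non-empty set $\mathcal F\subseteq\{0,\dots,q-1\}^d$ with $\dim\operatorname{aff}(\mathcal F)\le r$. The number $d$ of metrics is arbitrary. A score function is a map $S:\mathcal F\to\mathbb R^k$.

**Design objectives.** We use the two objectives of [10].

1. *Improvement.* For $\mathbf f,\mathbf f'\in\mathcal F$, if $S(\mathbf f')\ge S(\mathbf f)$ then $\mathbf f'\ge\mathbf f$.
2. *Optimality.* If $S(\mathbf f)$ is pareto-optimal in $S(\mathcal F)$, then $\mathbf f$ is pareto-optimal in $\mathcal F$.

**Design restrictions.** Call $S$ *monotone* if $\mathbf f'\ge\mathbf f$ implies $S(\mathbf f')\ge S(\mathbf f)$ on $\mathcal F$. The first three restrictions below come from [10]. The fourth tests whether nonlinear scores help.

1. *Res-CS.* Each score is one of the metrics.
2. *Res-LM.* $S$ is linear and monotone.
3. *Res-L.* $S$ is linear.
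4. *Res-M.* $S$ is any monotone function.

**Minimal design problem.** Let $k_X(\mathcal F)$ be the least number of scores that satisfy both objectives under Res-$X$. Let $k_X(r,q)$ be its supremum over all $(r,q)$-sets. By definition,

$$\max\{k_{\rm M},k_{\rm L}\}\le k_{\rm LM}\le k_{\rm CS}.\tag{1}$$

A monotone score function that satisfies improvement preserves the order on $\mathcal F$ exactly, so it also satisfies optimality [10, §4]. Optimality is therefore an extra requirement only under Res-L. There it is essential: if a linear functional $g$ is injective on $\mathcal F$, then $(g,-g)$ satisfies improvement vacuously.

### 1.2 Our contributions

The main result identifies the exponent of $k_X(r,q)$ on both sides of $q\approx r$.

**Theorem 1.** *Let $r\ge3$, $q\ge2$ and $X\in\{\mathrm{CS},\mathrm{LM},\mathrm L,\mathrm M\}$. The following hold with absolute implied constants.*

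*(a) If $\mu=r/q\ge3$, then*
$$\ln k_X(r,q)=q\ln\mu+O\big(q(\ln\mu)^{2/3}\big).$$

*(b) If $\lambda=q/r\ge3$, then*
$$\ln k_X(r,q)=\tfrac{r-2}{2}\ln\lambda+O(r\ln\ln\lambda).$$

*(c) If $1/3\le q/r\le3$, then $\ln k_X(r,q)=\Theta(r)$.*

The upper bounds hold for every irredundant selection of metrics. Thus neither weighted averages nor nonlinear monotone scores improve the worst-case exponent of coordinate selection. Table 1 lists what we obtain when one parameter is fixed.

| Restriction | Fixed $q\ge2$, $r\to\infty$ (§2) | Fixed $r\ge3$, $q\to\infty$ (§3) |
|---|---|---|
| Res-CS | $(1+o(1))\,r^q/q!$ | $\Theta_r(q^{(r-2)/2})$ |
| Res-LM, Res-L, Res-M | $r^{q-o(1)}$ | $\Theta_r(q^{(r-2)/2})$ |

*Table 1: Worst-case number of scores that satisfy both objectives on an $(r,q)$-set. A particular set may need fewer.*

### 1.3 Related work

The closest work is [10]. A recent preprint on score dimension [7] also considers finite grids in the cube. It shows that two linear scores suffice there for improvement, whereas linear monotone designs need all $d$. Those grids are full-dimensional. We know of no earlier tight bounds in terms of affine dimension and number of levels.

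Choosing objectives that preserve dominance is studied as objective reduction by Brockhoff and Zitzler [4], who show that finding a smallest such subset is NP-hard. For $|\mathcal F|\ge2$, the number $k_{\rm M}(\mathcal F)$ is the Dushnik–Miller dimension [9] of the order on $\mathcal F$. Theorem 1 therefore also estimates the largest order dimension of an $(r,q)$-set.

Our upper bounds adapt known methods. The first is the polynomial argument for few-distance sets [6], which Regev and Stephens-Davidowitz [14] apply to integral lattices. The second combines Alon's rank argument for perturbed identity matrices [1] with small-error polynomials of the kind studied in [5, 11]. The third is a packing argument in the style of Dudley [8].

Our lower bound for few levels needs a Boolean matrix with small rank and small cliques. Beniamini, Linial and Shraibman [3] study such matrices as Rank-Ramsey graphs. We assemble ours from the Nisan–Wigderson function [13], a counting bound of Kaibel and Weltge [12], and random sampling as in [2, 3]. The new step converts this matrix into a set of metrics of large order dimension. The case $q=2$ resembles the nearly quadratic gap between rank and fooling sets proved by Shigeta and Amano [15].

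### 1.4 Notation

Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $[n]=\{1,\dots,n\}$. Coordinate $j$ of $\mathbf f$ is written $f_j$ or $\mathbf f(j)$. For a polynomial $P$, the matrix $P[\mathbf M]$ is obtained by applying $P$ to each entry of $\mathbf M$. A *clique* of a symmetric $0/1$ matrix with unit diagonal is an index set whose principal submatrix is all ones. Throughout, $q\ge2$.

### 1.5 Organization

Section 2 treats metrics with few levels, and Section 3 treats metrics with many levels. Appendix A contains the proofs omitted from those sections and deduces Theorem 1. Appendix B proves two technical lemmas.

## 2 Minimal design problem for metrics with few levels

We first give the design and compare it with the cone ranks of [10]. We then construct sets on which no permitted design does much better.

### 2.1 Design proposal for few levels

Call $I\subseteq[d]$ *valid* if the selection $\mathbf f\mapsto(f_i)_{i\in I}$ satisfies improvement.

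> **Algorithm 1: Discard redundant metrics**
> 1. Set $I=[d]$.
> 2. For $j=1,\dots,d$, remove $j$ from $I$ if $I\setminus\{j\}$ is valid.
> 3. Return $S(\mathbf f)=(f_i)_{i\in I}$.

When $\mathcal F$ is given as a list, validity can be checked on all pairs, so the algorithm runs in polynomial time. Supersets of valid sets are valid, so the output $I$ is inclusion-minimal. Each $j\in I$ therefore has a *witness pair* $\mathbf f^j,\mathbf h^j\in\mathcal F$ with

$$h^j_j<f^j_j,\qquad h^j_i\ge f^j_i\quad\text{for all } i\in I\setminus\{j\}.\tag{2}$$

Indeed, take a pair showing that $I\setminus\{j\}$ is invalid. The validity of $I$ forces the strict inequality. Setting $M_{ij}=h^j_i-f^j_i$ gives the following lemma.

**Lemma 2.** *If Algorithm 1 selects $N$ metrics of an $(r,q)$-set, then there is an $N\times N$ matrix $\mathbf M$ of rank at most $r$ with diagonal entries in $\{-(q-1),\dots,-1\}$ and all other entries in $\{0,\dots,q-1\}$.*

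A polynomial of degree $q$ can vanish on all off-diagonal entries and on no diagonal entry. This bounds $N$ independently of $d$. A variant of the argument handles unevenly spaced levels.

**Theorem 3.** *On an $(r,q)$-set, Algorithm 1 returns at most $\binom{r+q}{q}$ scores. More generally, if $\mathcal F\subseteq\mathbb R^d$ has affine dimension at most $r$ and each metric takes at most $q$ distinct values on $\mathcal F$, it returns at most $\binom{2r+q}{q}$ scores.*

### 2.2 Discreteness can shorten scores exponentially

**Example 4 (Pass/fail metrics).** Let $r\ge2$ and index the metrics by the $\lfloor r/2\rfloor$-subsets $j$ of $[r]$. Let $\mathbf v_i(j)=1$ if $i\in j$, and $\mathbf v_i(j)=0$ otherwise. Take any set $\mathcal F$ of binary vectors in $\operatorname{span}(\mathbf v_1,\dots,\mathbf v_r)$ that contains $\mathbf 0,\mathbf v_1,\dots,\mathbf v_r$.

Up to a change of basis, the cone that [10] associates with $\mathcal F$ is generated by the incidence vectors of the sets $j$. These are distinct binary vectors of equal weight. The cone is thus pointed, and each generator spans an extreme ray. Both monotone designs of [10] for improvement use one score per extreme ray, which gives $\binom r{\lfloor r/2\rfloor}$ scores. Algorithm 1 uses at most $\binom{r+2}2$.

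### 2.3 Proposed design is nearly minimal in the worst case

For coordinate selection and fixed $q$, Theorem 3 has the correct leading constant.

**Proposition 5.** *For $r\ge q$, we have $k_{\rm CS}(r,q)\ge\binom rq$.*

General scores are harder to rule out, because one score can detect declines in many different metrics. To limit this, we add comparabilities that every monotone score must respect.

Put $s=\lceil q/2\rceil$ and $t=\lfloor q/2\rfloor$. Suppose that each $u$ in a finite set $U$ has vectors $\mathbf a_u\in\{0,\dots,s\}^d$ and $\mathbf c_u\in\{0,\dots,t\}^d$. Say that $u$ *meets* $w$ if some metric $j$ has $\mathbf a_u(j)=s$ and $\mathbf c_w(j)=t$.

**Lemma 6.** *Suppose that meeting is reflexive and symmetric, and that every pairwise meeting subset of $U$ has at most $\omega$ elements. Let $\mathcal L$ be the span of $\mathbf 1$ and all the vectors $\mathbf a_u,\mathbf c_u$. Then $\mathcal F=\mathcal L\cap\{0,\dots,q-1\}^d$ satisfies $k_X(\mathcal F)\ge|U|/\omega$ under all four restrictions.*

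The natural choice is to let $u$ meet only itself. For $q=2$, however, the matrix $(\langle\mathbf a_u,\mathbf c_w\rangle)_{u,w}$ is then diagonal and nonsingular. So $|U|\le\dim\mathcal L$, and the bound is only linear. We instead let a low-rank matrix decide which indices meet.

**Theorem 7.** *Let $\mathbf K$ be a symmetric $n\times n$ matrix with entries in $\{0,1\}$ and unit diagonal. Suppose it has rank at most $\rho$ and no clique larger than $\omega$. Then, under all four restrictions,*
$$k_X(1+qn\rho^2,\ q)\ge(n/\omega)^q.$$

Lemma B.2 provides matrices with both $\rho$ and $\omega$ at most $n^{o(1)}$. The construction then has affine dimension at most $qn^{1+o(1)}$ and needs $n^{(1-o(1))q}$ scores. This matches the exponent in Theorem 3, uniformly in $q$.

## 3 Minimal design problem for metrics with many levels

For fixed $r$, Theorem 3 gives $O_r(q^r)$ scores. We show that the correct exponent is $(r-2)/2$.

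### 3.1 Design proposal for many levels

We again use Algorithm 1, with a sharper analysis of the matrix in Lemma 2.

**Theorem 8.** *Let $r\ge3$, and suppose that Algorithm 1 returns $N$ scores on an $(r,q)$-set.*

*(i) If $\lambda=q/r\ge3$, then $N\le2\big(2e\sqrt\lambda\,\ln(e\lambda)\big)^r$.*

*(ii) For every $q$, we have $N\le4\cdot5^r(rq)^{(r-2)/2}$.*

For (i), we use a polynomial that vanishes on the first $r$ levels and is comparatively small on the rest. Its degree is about $\sqrt{qr}$, up to a logarithmic factor. For (ii), we associate a two-dimensional patch in $\mathbb R^r$ with each selected metric and show that the patches are well separated. Theorem 1(b) needs both bounds, since (i) is stronger for large $r$ and (ii) for small $r$.

### 3.2 Proposed design is nearly minimal in the worst case

Squared distances in an $n$-dimensional grid are integers, and the squared-distance functions span a space of dimension at most $n+2$. Using them in Lemma 6 gives the matching exponent.

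**Theorem 9.** *Let $n\ge1$ and $m\ge0$ be integers with $nm^2\le\lfloor q/2\rfloor$. Under all four restrictions, $k_X(n+2,q)\ge(m+1)^n$. In particular, for $r\ge3$,*
$$k_X(r,q)\ge\left(\frac{q}{2(r-2)}\right)^{(r-2)/2}.$$

**Remark 10 (Spacing of levels).** By Theorem 3, the estimate in Theorem 1(a) also holds when each metric has $q$ arbitrary real levels. Theorem 1(b) needs equal spacing. To see this, take $n=1$ in the proof of Theorem 9 and keep only the $2(m+1)$ points $\mathbf a_u,\mathbf b_u$ used in the proof of Lemma 6. This set has affine dimension at most three and at most $2(m+1)$ levels per metric, yet it needs $m+1$ monotone scores.

## 4 Conclusion

For integer-valued metrics, the affine dimension and the number of levels bound the number of scores, and discarding redundant metrics attains the best worst-case exponent. Three finer questions remain.

1. For fixed $q$, can monotone scores always use $o(r^q)$ coordinates?
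2. Can the error term in Theorem 1(b) be reduced to $O(r)$?
3. What is the exponent of $q$ for fixed $r$ when the levels are unevenly spaced?

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing* 18, 2009.

[2] N. Alon and M. Szegedy. Large sets of nearly orthogonal vectors. *Graphs and Combinatorics* 15, 1999.

[3] G. Beniamini, N. Linial and A. Shraibman. The Rank-Ramsey problem and the log-rank conjecture. arXiv:2405.07337.

[4] D. Brockhoff and E. Zitzler. Objective reduction in evolutionary multiobjective optimization: theory and applications. *Evolutionary Computation* 17, 2009.

[5] H. Buhrman, R. Cleve, R. de Wolf and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

[6] P. Delsarte, J. M. Goethals and J. J. Seidel. Spherical codes and designs. *Geometriae Dedicata* 6, 1977.

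[7] Dimension reduction for comparison and optimization. Preprint, arXiv:2612.42036.

[8] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10, 1974.

[9] B. Dushnik and E. W. Miller. Partially ordered sets. *American Journal of Mathematics* 63, 1941.

[10] A. Kabra, M. Karzand, T. Lechner, N. Srebro and S. Wang. Score design for multi-criteria incentivization. *FORC*, 2024. Full version: arXiv:2410.06290.

[11] J. Kahn, N. Linial and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica* 16, 1996.

[12] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry* 53, 2015. arXiv:1307.3543.

[13] N. Nisan and A. Wigderson. On rank vs. communication complexity. *Combinatorica* 15, 1995.

[14] O. Regev and N. Stephens-Davidowitz. A simple proof of a reverse Minkowski theorem for integral lattices. arXiv:2306.03697.

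[15] M. Shigeta and K. Amano. Ordered biclique partitions and communication complexity problems. arXiv:1311.6192.

## A Omitted Proofs

### A.1 Metrics with few levels

**Proof of Theorem 3.** Take $\mathbf M$ from Lemma 2 and let $P(x)=\prod_{v=0}^{q-1}(x-v)$. Then $P[\mathbf M]$ is diagonal with nonzero diagonal, so it has rank $N$. Lemma B.1 gives $N\le\binom{r+q}q$.

For the second statement, let $V_j$ be the set of values of metric $j$. Using the witness pairs (2), define for each $j\in I$

$$P_j(\mathbf x,\mathbf y)=\prod_{v\in V_j,\ v<f^j_j}(x_j-v)\prod_{v\in V_j,\ v\ge f^j_j}(y_j-v).$$

This polynomial has degree at most $q$. It is nonzero at $(\mathbf f^j,\mathbf h^j)$ because $h^j_j<f^j_j$.

Now evaluate it at $(\mathbf f^i,\mathbf h^i)$ with $i\ne j$. If $f^i_j<f^j_j$, the first product vanishes. Otherwise $h^i_j\ge f^i_j\ge f^j_j$, and the second product vanishes.

The $P_j$ are therefore linearly independent on $\operatorname{aff}(\mathcal F)\times\operatorname{aff}(\mathcal F)$. This affine space has dimension at most $2r$, so the polynomials of degree at most $q$ on it form a space of dimension at most $\binom{2r+q}q$. ∎

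**Proof of Proposition 5.** Index the metrics by the $q$-subsets $j$ of $[r]$, and let $\mathbf v_i(j)$ indicate whether $i\in j$. The span of $\mathbf v_1,\dots,\mathbf v_r$ contains $\mathbf 1=\frac1q\sum_i\mathbf v_i$. Let $\mathcal F$ be the intersection of this span with $\{0,\dots,q-1\}^d$.

Given a $q$-subset $u$, choose $i\in u$ and put

$$\mathbf f=\mathbf v_i,\qquad \mathbf h=(q-1)\mathbf 1-\sum_{i'\in u\setminus\{i\}}\mathbf v_{i'}.$$

Both vectors lie in $\mathcal F$. The difference $h_j-f_j=q-1-|j\cap u|$ is negative exactly when $j=u$. So every valid selection contains $u$, and all $\binom rq$ metrics are needed. ∎

**Proof of Lemma 6.** Put $\mathbf b_u=(q-1)\mathbf 1-\mathbf c_u$. Since $s,t\le q-1$, all the vectors $\mathbf a_u,\mathbf b_u$ lie in $\mathcal F$. Since $s+t=q$,

$$\mathbf a_u\le\mathbf b_w\iff u\text{ does not meet }w.$$

*Monotone scores.* Let $S:\mathcal F\to\mathbb R^k$ be monotone and satisfy improvement. Each $u$ meets itself, so $\mathbf b_u\not\ge\mathbf a_u$. Improvement then gives a coordinate $i(u)\in[k]$ with $S_{i(u)}(\mathbf a_u)>S_{i(u)}(\mathbf b_u)$.

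Suppose that $i(u)=i(w)=i$ and that $u,w$ do not meet. Monotonicity gives

$$S_i(\mathbf a_u)>S_i(\mathbf b_u)\ge S_i(\mathbf a_w)>S_i(\mathbf b_w)\ge S_i(\mathbf a_u),$$

which is impossible. Each coordinate is thus assigned to at most $\omega$ indices, and $k\ge|U|/\omega$. This covers Res-M, Res-LM and Res-CS.

*Linear scores.* Let $S$ be linear and satisfy both objectives. It suffices to show that $S$ is monotone on $\mathcal F$.

The only pareto-optimal point of $\mathcal F$ is $\mathbf p=(q-1)\mathbf 1$. Given $\mathbf h\in\mathcal F$, maximize the sum of the scores over the points $\mathbf h'\in\mathcal F$ with $S(\mathbf h')\ge S(\mathbf h)$. A maximizer has pareto-optimal scores, so it equals $\mathbf p$ by optimality. Hence $S(\mathbf p)\ge S(\mathbf h)$ for every $\mathbf h\in\mathcal F$.

Now let $\mathbf f'\ge\mathbf f$ in $\mathcal F$. The vector $\mathbf h=\mathbf p-(\mathbf f'-\mathbf f)$ lies in $\mathcal L$ and has entries in $\{0,\dots,q-1\}$, so $\mathbf h\in\mathcal F$. By linearity, $S(\mathbf f')-S(\mathbf f)=S(\mathbf p)-S(\mathbf h)\ge\mathbf 0$. ∎

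**Proof of Theorem 7.** Let $U=[n]^q$, and index the metrics by $j\in[n]^q$ as well. For $i\in[q]$ and $u\in U$, define a binary vector by

$$\boldsymbol\beta_{i,u}(j)=\mathbb 1[j_i=u_i]\prod_{i'\in[q],\ |i'-i|=1}K(u_{i'},j_{i'}).$$

Set

$$\mathbf a_u=\sum_{i\text{ odd}}\boldsymbol\beta_{i,u},\qquad \mathbf c_u=\sum_{i\text{ even}}\boldsymbol\beta_{i,u}.$$

These sums have $s$ and $t$ terms respectively, so their entries lie in the ranges required by Lemma 6.

*Dimension.* Fix $i$. Each $\boldsymbol\beta_{i,u}$ is a tensor product. It has a vector of $\mathbb R^n$ in position $i$, rows of $\mathbf K$ in the at most two neighbouring positions, and all-ones vectors elsewhere. As $u$ varies, these vectors span at most $n\rho^2$ dimensions. Hence $\dim\mathcal L\le1+qn\rho^2$.

*Meeting.* The equalities $\mathbf a_u(j)=s$ and $\mathbf c_w(j)=t$ hold exactly when every summand equals one. The indicator factors force $j_i=u_i$ for odd $i$ and $j_i=w_i$ for even $i$. For this $j$, the symmetry of $\mathbf K$ shows that each remaining factor equals $K(u_{i'},w_{i'})$. Every $i'\in[q]$ occurs in some factor, because $q\ge2$. Therefore

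$$u\text{ meets }w\iff K(u_i,w_i)=1\text{ for all }i\in[q].$$

This relation is reflexive and symmetric. A pairwise meeting set projects to a clique of $\mathbf K$ in every position, so it has at most $\omega^q$ elements. Lemma 6 gives the bound $n^q/\omega^q$. ∎

### A.2 Metrics with many levels

**Proof of Theorem 8.** Assume $N\ge1$ and take $\mathbf M$ from Lemma 2.

*Part (i).* Let $D=\lceil r\sqrt\lambda\ln(e\lambda)\rceil$, and let $T_D$ be the Chebyshev polynomial of degree $D$. Recall that $|T_D|\le1$ on $[-1,1]$, and that $T_D(y)\ge\frac12(y+\sqrt{y^2-1})^D$ for $y\ge1$. Define

$$P(x)=\left(\frac1{r!}\prod_{v=0}^{r-1}(v-x)\right)T_D\!\left(\frac{q+r-2x}{q-r}\right).$$

This polynomial vanishes on $\{0,\dots,r-1\}$. For integers $r\le x\le q$, it satisfies $|P(x)|\le\binom xr\le(e\lambda)^r$.

For $x\le-1$, the first factor is at least one, and the argument of $T_D$ is at least $(\lambda+1)/(\lambda-1)$. Hence

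$$P(x)\ge\frac12\left(\frac{\sqrt\lambda+1}{\sqrt\lambda-1}\right)^{D}\ge\frac12e^{2D/\sqrt\lambda}\ge\frac12(e\lambda)^{2r}.$$

Divide each row of $P[\mathbf M]$ by its diagonal entry. The resulting matrix $\mathbf H$ has unit diagonal, and its other entries have absolute value at most $\delta=2(e\lambda)^{-r}$. Theorem 3 gives $N\le\binom{r+q}r\le(2e\lambda)^r$. Since $\lambda\ge3$,

$$N\delta^2\le4\left(\frac2{e\lambda}\right)^r\le1.$$

Thus $\|\mathbf H\|_F^2\le N+N^2\delta^2\le2N$. The trace is at most the sum of the singular values, so Cauchy–Schwarz gives

$$N^2=(\operatorname{tr}\mathbf H)^2\le\operatorname{rank}(\mathbf H)\,\|\mathbf H\|_F^2\le2N\operatorname{rank}(\mathbf H).$$

Since $P$ has degree $r+D$, Lemma B.1 yields

$$N\le2\binom{2r+D}r\le2\Big(e\big(3+\sqrt\lambda\ln(e\lambda)\big)\Big)^r.$$

Part (i) follows because $\sqrt\lambda\ln(e\lambda)\ge3$.

*Part (ii).* Among the rows of $\mathbf M$, choose a basis of the row space with maximum volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Padding with zeros if necessary, we obtain

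$$M_{ij}=\langle\mathbf z_i,\mathbf g_j\rangle,\qquad\mathbf z_i\in[-1,1]^r,\quad\mathbf g_j\in[-q,q]^r.$$

All these vectors are nonzero, and $\|\mathbf z_i\|\|\mathbf g_i\|\le rq$. Rescale each to unit length and put $\varepsilon=1/(rq)$. Then

$$\theta_i:=-\langle\mathbf z_i,\mathbf g_i\rangle\ge\varepsilon,\qquad\langle\mathbf z_i,\mathbf g_j\rangle\ge0\quad(i\ne j).$$

Define the patches $\Pi_i=\{\sigma\mathbf z_i-\tau\mathbf g_i:1\le\sigma,\tau\le2\}$. For $i\ne j$, the difference between a point of $\Pi_i$ and a point of $\Pi_j$ has the form $\mathbf x-\mathbf y$, where

$$\mathbf x=\sigma\mathbf z_i-\sigma'\mathbf z_j,\qquad\mathbf y=\tau\mathbf g_i-\tau'\mathbf g_j,\qquad\sigma,\sigma',\tau,\tau'\in[1,2].$$

Expanding the inner product gives $\langle\mathbf x,\mathbf y\rangle\le-(\theta_i+\theta_j)$. Therefore

$$\|\mathbf x-\mathbf y\|^2\ge-4\langle\mathbf x,\mathbf y\rangle\ge4(\theta_i+\theta_j).\tag{3}$$

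First consider the indices with $\theta_i\ge1/2$. Their points $\mathbf z_i-\mathbf g_i$ have norm at most two and, by (3), mutual distances at least two. Comparing volumes of balls shows that there are at most $3^r$ such indices.

For every other index, $\Pi_i$ is a parallelogram of area $\sqrt{1-\theta_i^2}\ge\sqrt3/2$. Thicken it by a ball of radius $\sqrt\varepsilon$ in the $(r-2)$-dimensional orthogonal complement of its plane. By (3), the patches are at least $\sqrt{8\varepsilon}$ apart, so the thickened patches are disjoint. They all lie in the ball of radius five.

Let $\kappa_r$ be the volume of the unit ball in $\mathbb R^r$, so that $\kappa_r/\kappa_{r-2}=2\pi/r$. As $r\ge3$, the number of these indices is at most

$$\frac{5^r\kappa_r}{(\sqrt3/2)\,\kappa_{r-2}\,\varepsilon^{(r-2)/2}}\le3\cdot5^r(rq)^{(r-2)/2}.$$

Adding the two counts proves (ii). ∎

**Proof of Theorem 9.** Let $U=\{0,\dots,m\}^n$, and index the metrics by $j\in U$. Define

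$$\mathbf a_u(j)=s-\|u-j\|^2,\qquad\mathbf c_u(j)=t-\|u-j\|^2.$$

The entries lie in the required ranges because $\|u-j\|^2\le nm^2\le t\le s$. As functions of $j$, all these vectors lie in the span of $1,j_1,\dots,j_n,\|j\|^2$. Hence $\dim\mathcal L\le n+2$. Moreover, $u$ meets $w$ exactly when $u=w$. Lemma 6 with $\omega=1$ gives the first claim.

For the second claim, take $n=r-2$ and $m=\lfloor\sqrt{t/n}\rfloor$. The integer $n(m+1)^2$ exceeds $t$, so it exceeds $q/2$. Thus $(m+1)^n\ge(q/(2n))^{n/2}$. ∎

### A.3 Proof of Theorem 1

By (1), an upper bound for Algorithm 1 applies under every restriction. Also, $k_X(r,q)$ is nondecreasing in $r$ by definition.

*(a)* Theorem 3 gives $k_X(r,q)\le(e(\mu+1))^q$. For the lower bound, let $C_0$ be the constant of Lemma B.2 and put

$$\gamma=\exp\big(C_0(\ln\mu)^{2/3}\big),\qquad n=\left\lfloor\frac\mu{2\gamma^2}\right\rfloor.$$

Once $\mu$ exceeds an absolute constant, we have $2\le n\le\mu$ and $n\ge\mu/(4\gamma^2)$. Lemma B.2 gives an $n\times n$ matrix with $\rho,\omega\le\gamma$. Since $1+qn\rho^2\le1+r/2\le r$, Theorem 7 gives

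$$k_X(r,q)\ge\left(\frac\mu{4\gamma^3}\right)^q.$$

For the remaining bounded range of $\mu$, the estimate follows from $k_X(r,q)\ge1$ after enlarging the implied constant.

*(b)* Theorem 9 gives $k_X(r,q)\ge(\lambda/2)^{(r-2)/2}$. If $r\le\ln\lambda$, Theorem 8(ii) and $rq=r^2\lambda$ give

$$\ln k_X(r,q)\le\tfrac{r-2}2\ln\lambda+O(r\ln r).$$

If $r>\ln\lambda$, Theorem 8(i) gives

$$\ln k_X(r,q)\le\tfrac{r-2}2\ln\lambda+\ln\lambda+O(r\ln\ln\lambda).$$

All the error terms are $O(r\ln\ln\lambda)$ in their respective cases, since $\ln\ln\lambda\ge\ln\ln3>0$.

*(c)* Theorem 3 gives $k_X(r,q)\le2^{r+q}\le2^{4r}$. Theorem 9 with $m=1$ and $n=\min\{r-2,\lfloor q/2\rfloor\}\ge r/9$ gives $k_X(r,q)\ge2^{r/9}$. ∎

In Table 1, the entries for fixed $q$ follow from Theorem 3, Proposition 5 and Theorem 1(a). The entries for fixed $r$ follow from Theorems 8(ii) and 9.

## B Technical Lemmas

The first lemma is standard; see [1].

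**Lemma B.1.** *If $\operatorname{rank}\mathbf M\le r$ and $\deg P\le D$, then $\operatorname{rank}P[\mathbf M]\le\binom{r+D}r$.*

*Proof.* Write $M_{ij}=\langle\mathbf z_i,\mathbf g_j\rangle$ with vectors in $\mathbb R^r$, and expand $P(\langle\mathbf z_i,\mathbf g_j\rangle)$ in monomials of $\mathbf z_i$. There are $\binom{r+D}r$ monomials of degree at most $D$. Each contributes a matrix of rank at most one. ∎

**Lemma B.2.** *There is an absolute constant $C_0$ with the following property. For every $n\ge2$, some symmetric $n\times n$ matrix with entries in $\{0,1\}$ and unit diagonal has both rank and largest clique size at most $\exp(C_0(\ln n)^{2/3})$.*

We use the following result of Kaibel and Weltge [12, proof of Theorem 1].

> Let $R$ be a family of pairs $(A,B)$ of disjoint subsets of $[\ell]$. If $|A\cap B'|\ne1$ for all $(A,B),(A',B')\in R$, then $|R|\le2^\ell$.

*Proof of Lemma B.2.* Let $\ell=\lceil\log_{3/2}n\rceil$.

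*Step 1: the function of [13].* The quadratic polynomial $x+y+z-xy-yz-xz$ takes values in $\{0,1\}$ on $\{0,1\}^3$. It is zero at the origin and one at each unit vector. Compose it with itself along a ternary tree of depth $h=\lceil\log_3\ell\rceil$, and set all but $\ell$ inputs to zero. This gives a function $E:\{0,1\}^\ell\to\{0,1\}$ that is zero at the origin and one at every unit vector. Its degree is at most $\Delta=2^h\le2\ell^{\log_32}$.

For $A,B\subseteq[\ell]$, put $\varphi(A,B)=1-E(\mathbf 1_{A\cap B})$. The multilinear expansion of $E$ writes $\varphi$ as a linear combination of the products $\mathbb 1[J\subseteq A]\,\mathbb 1[J\subseteq B]$ with $|J|\le\Delta$. The matrix $\varphi$ therefore has rank at most $(\ell+1)^\Delta$.

*Step 2: a matrix whose cliques have small density.* Let $\Omega$ be the set of the $3^\ell$ pairs of disjoint subsets of $[\ell]$. Define a matrix indexed by $\Omega$:

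$$K_0\big((A,B),(A',B')\big)=\varphi(A,B')\,\varphi(A',B).$$

It is symmetric and binary, and its diagonal entries are one. Rank is submultiplicative under entrywise products, so its rank is at most $\rho=(\ell+1)^{2\Delta}$. Since $\varphi(A,B')=0$ whenever $|A\cap B'|=1$, the Kaibel–Weltge bound shows that every clique has at most $2^\ell$ elements. Each clique thus occupies at most a fraction $(2/3)^\ell\le1/n$ of $\Omega$.

*Step 3: there are few maximal cliques.* Let $Q$ be a maximal clique. Choose a set $Q_0\subseteq Q$ of at most $\rho$ indices whose rows span the rows indexed by $Q$. Write any row indexed by $Q$ as a combination of these. Evaluating at a column in $Q$ shows that the coefficients sum to one.

Consequently, if $K_0(u,w)=1$ for all $u\in Q_0$, then the same holds for all $u\in Q$, and maximality gives $w\in Q$. So $Q_0$ determines $Q$. There are therefore at most $3^{\ell\rho}$ maximal cliques.

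*Step 4: sampling.* Draw $x_1,\dots,x_n$ independently and uniformly from $\Omega$, and put $K(i,j)=K_0(x_i,x_j)$. This matrix is symmetric and binary, with unit diagonal and rank at most $\rho$.

Let $m=2\ell\rho+1$. A clique of size $m$ in $\mathbf K$ requires $m$ samples to lie in one maximal clique of $\mathbf K_0$. By a union bound, this has probability at most

$$3^{\ell\rho}\binom nm n^{-m}\le\frac{3^{\ell\rho}}{m!}\le\left(\frac34\right)^{\ell\rho}<1.$$

Some outcome therefore has no clique larger than $2\ell\rho$. Finally, $\log_32<2/3$, so

$$\ln(2\ell\rho)=O\big(\ell^{\log_32}\ln\ell\big)=O\big((\ln n)^{2/3}\big).\qquad∎$$
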